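# Anytime-Valid Causal Inference on Multi-Armed Bandits at Nearly Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager who runs a bandit experiment wants to monitor the average treatment effect (ATE) continuously while sending few customers to the worse treatment. The Mixture Adaptive Design (MAD) of Liang and Bojinov does this by assigning customer $t$ by a fair coin with probability $\delta_t=\omega(t^{-1/4})$. This yields a shrinking asymptotic confidence sequence at the price of $\omega(T^{3/4})$ forced assignments. We determine how much exploration is actually needed. First, we characterize all deterministic sequences $\delta_t$ that admit a shrinking confidence sequence, exact or asymptotic. Each of them costs $\omega(\log T\log\log T)$ forced assignments. We then introduce the Audited MAD, which chooses $\delta_t$ from the data and passes this barrier. Its confidence sequence is exact and shrinks for every bandit algorithm and every fixed array of outcomes in $[0,1]$. With UCB and i.i.d. outcomes, its regret can be kept within any prescribed $\omega(\log T)$ rate, whereas no design achieves $O(\log T)$. For slowly decreasing widths, the optimal regret has order $\log(1/\alpha)\log T/\text{width}^2$. The standard martingale confidence sequences pay an additional factor $\log\log T$ under every design.

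## 1 Introduction

Companies use bandit algorithms to limit the harm done by an experiment. Once a treatment looks worse, it is offered less often, and under i.i.d. outcomes a good algorithm offers it only $O(\log T)$ times to the first $T$ customers. Managers also want to know, whenever they look, what the treatment has done to the customers enrolled so far. These goals conflict. Customers change over time, so old observations of a neglected arm need not describe its present performance.

Liang and Bojinov (2023) address the conflict with the MAD, which overrides an arbitrary bandit algorithm by a Bernoulli assignment with probability $\delta_t$. Their Theorem 1 assumes bounded outcomes, at least linear growth of the cumulative conditional variance, and a deterministic $\delta_t=\omega(t^{-1/4})$. It gives an asymptotic confidence sequence for the ATE whose width tends to zero.

That condition forces regret $\omega(T^{3/4})$ whenever the arms differ, which removes much of the reason for using a bandit. A manager may therefore ask for the smallest amount of exploration under which the same guarantee can be kept.

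### 1.1 Our Contributions

We answer this question and replace asymptotic coverage by exact coverage.

Theorem 1 gives a necessary and sufficient condition on a deterministic sequence $\delta_t$, with no variance or monotonicity assumption. Theorem 2, our main result, shows that a data-dependent $\delta_t$ does better than every deterministic one. Theorem 3 shows that no design improves on it.

Theorem 4 compares it with earlier exact methods. Their martingale proofs remain valid when outcomes react to past assignments, and we show that every procedure with this property needs more exploration.

| Procedure | Regret needed for a shrinking width, i.i.d. outcomes |
|---|---|
| Liang and Bojinov (2023) | $\omega(T^{3/4})$, sufficient |
| Deterministic $\delta_t$ | $\omega(\log T\log\log T)$, necessary and sufficient |
| Any design, coverage for reactive outcomes | $\omega(\log T\log\log T)$, necessary and sufficient |
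| **Any design, coverage for all fixed outcomes** | **$\omega(\log T)$, necessary and sufficient** |

Section 2 reviews related work and Section 3 fixes the setting. Section 4 defines the design, Section 5 states the guarantees, and Section 6 discusses tuning. Section 7 concludes. The proofs are in the Appendix.

## 2 Background and Related Work

### 2.1 Inference and Exploration in Bandit Experiments

Simchi-Levi and Wang (2023) and Ma, Cai and Wei (2026) characterize the trade-off between regret and precision for stationary rewards at a fixed horizon. Sahu and Wells (2026) treat current effects under known smoothness, up to logarithmic factors. Li and Zhao (2026) prove design-based central limit theorems, for which assignment probabilities must vanish more slowly than $T^{-1/2}$. The MAD has been extended to covariate adjustment (Molitor and Gold 2025) and to network interference (Wang et al. 2025). These works do not identify the least exploration that permits shrinking anytime-valid intervals for arbitrary fixed outcomes.

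Our design borrows from several sources. Switching between sparse and full inspection is due to Dodge (1943), and Lieberman (1953) analyzed it without distributional assumptions. We control the switch by the CUSUM statistic of Page (1954), much as in the data-efficient change detection of Banerjee and Veeravalli (2013). Auer and Chiang (2016) use escalating tests of discarded arms, and distinguish oblivious from adaptive adversaries, in a problem about regret alone.

Three proof ideas are also borrowed. Lemma B.1 uses the counting argument of Pliss (1972). Our error accounting is the adaptive spending argument of Tian and Ramdas (2021). Theorem 4 uses a sparse mixture in the manner of Ingster (1997).

### 2.2 Anytime-Valid Inference

**Definition 1 (Confidence Sequence).** Intervals $C_t$ form an exact $(1-\alpha)$ confidence sequence (CS) for $(\mu_t)$ if $\mathbb P(\mu_t\in C_t\text{ for all }t)\ge1-\alpha$.

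**Definition 2 (Asymptotic CS; Waudby-Smith et al. 2024a).** The intervals $(\hat\mu_t\pm\hat V_t)$ form an asymptotic CS if there is an exact CS $(\hat\mu_t\pm V_t^*)$, possibly unknown, with $\hat V_t/V_t^*\to1$ almost surely.

Howard et al. (2021) and Ham et al. (2022) give design-based CSs when assignment probabilities are bounded away from zero. The closest earlier work is Waudby-Smith et al. (2024b), who remove this requirement and give exact CSs for time-varying effects with iterated-logarithm width.

Their variance-adaptive bound already points to $\delta_t=\omega(\log\log t/t)$ as a sufficient rate, and a similar query budget appears in label efficient prediction (Cesa-Bianchi, Lugosi and Stoltz 2005). We do not claim that sufficient rate as new. Our contributions are the full characterization, the lower bounds, and a design that goes below that rate.

## 3 Problem Setting

Unit $i$ has potential outcomes $Y_i(0),Y_i(1)$, receives $W_i\in\{0,1\}$, and reveals $Y_i=Y_i(W_i)$ before the next unit arrives. The target is
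$$\bar\tau_t=\frac1t\sum_{i\le t}\tau_i,\qquad \tau_i=Y_i(1)-Y_i(0).$$
Outcomes lie in $[0,1]$, except in Theorem 1(iii), and $\alpha\in(0,1/4]$.

A *procedure* consists of an assignment rule and intervals $C_t$ of length $|C_t|$. Both may use the data observed so far and independent randomization. The procedure is *design-valid* if $(C_t)$ is an exact CS for $(\bar\tau_t)$ for every fixed array of potential outcomes.

We require coverage for all arrays, but we would like exploration to be especially cheap when the effect does not change.

**Definition 3 (Stable Effect).** The effect is stable if the potential outcomes are independent of the procedure's randomization and, for a constant $\tau$ and all $i$,
$$\mathbb E[\tau_i\mid Y_j(0),Y_j(1),\ j<i]=\tau.$$

This includes i.i.d. outcomes. It also includes any fixed array with a constant additive effect, however the baseline drifts.

For $k\ge0$, *block* $k$ is $I_k=\{2^k,\dots,T_k\}$, where $T_k=2^{k+1}-1$. Let $k(t)=\lfloor\log_2t\rfloor$ and
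$$\ell_k=\log\frac{6(k+1)(k+2)}{\alpha},\qquad\text{so that}\qquad\sum_{k\ge0}2e^{-\ell_k}=\frac\alpha3 .$$

## 4 The Audited Mixture Adaptive Design

Given an algorithm $\mathcal A$ with assignment probabilities $p_t^{\mathcal A}$, the MAD uses
$$p_t(w)=\delta_t/2+(1-\delta_t)\,p_t^{\mathcal A}(w).$$
We implement this with independent fair coins $U_t\in\{0,1\}$ and a recorded indicator $\xi_t$, which equals one with conditional probability $\delta_t$. If $\xi_t=1$, the unit is *explored* and $W_t=U_t$. Otherwise $\mathcal A$ assigns it. Put
$$Z_t=(2U_t-1)\bigl(2Y_t(U_t)-1\bigr)\in[-1,1].$$
This variable has mean $\tau_t$, and it is observed whenever unit $t$ is explored.

The design forecasts the effect and checks the forecast at rare random times. A check continues for as long as the data disagree with the forecast. Fix nonincreasing tolerances $\epsilon_k\in(0,1]$.

**Definition 4 (Audited MAD).** In block $k$, write $n=2^k$ and $\epsilon=\epsilon_k$. If $n<60\ell_k/\epsilon^2$, call the block *short*, explore every unit, and set $\hat\tau_i=Z_i$. Otherwise proceed as follows.

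1. **Pilot.** Explore the first units of the block until the total number of pilot units, over all blocks, reaches $b_k=\lceil8\ell_k/\epsilon^2\rceil$. Set $\hat\tau_i=Z_i$ for them. Let $m$ be the mean of $Z_i$ over all $b_k$ pilot units.

2. **Audit.** Let $J=J_k$ be the number of earlier blocks with an alarm. Set
$$q=\frac{4\ell_J}{\epsilon n},\qquad h=\frac{30\ell_k}{\epsilon},\qquad R^s=N^s=0\quad(s=\pm1).$$
For each subsequent unit, draw $\zeta_i\sim\mathrm{Bernoulli}(q)$. Sign $s$ is *active* if $R^s>0$ or $\zeta_i=1$. Explore the unit exactly when some sign is active. For each active sign, update
$$R^s\leftarrow\max\{0,\ R^s+s(Z_i-m)-\epsilon\},\qquad N^s\leftarrow N^s+1 .$$
If now $R^s+\epsilon N^s/4\ge h$ for some $s$, raise an *alarm*, set $\hat\tau_i=Z_i$, and use step 3 for the rest of the block. Otherwise set $\hat\tau_i=m$.

3. **Fallback.** Explore each remaining unit independently with probability $\rho=4\ell_k/(\epsilon^2n)$, and set $\hat\tau_i=\xi_iZ_i/\rho$.

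The design is well defined. The sequence $b_k$ is nondecreasing, and outside short blocks we have $b_k<n$ and $q,\rho<1$, using $J_k\le k$. It is a MAD in which $\delta_t\in\{1,q,\rho\}$ is determined by the past. Our estimator and half-width are
$$\hat{\bar\tau}_t=\frac1t\sum_{i\le t}\hat\tau_i,\qquad V_t=\frac1t\sum_{j\le k(t)}\Bigl(3\epsilon_j2^j+\sqrt{2^{j+1}\ell_j}\Bigr).$$

## 5 Theoretical Guarantees

### 5.1 Inferential Guarantees

We begin with the original design. For a deterministic sequence $\delta_t\in(0,1]$ and $\epsilon\in(0,1)$, let $\lambda_k(\epsilon)$ be the $\lceil\epsilon2^k\rceil$-th smallest of the values $\delta_i$, $i\in I_k$.

**Theorem 1.** *For the MAD with deterministic $(\delta_t)$, the following are equivalent.*

*(i) For every $\epsilon\in(0,1)$,*
$$\sum_{k\ge0}\exp\{-\epsilon2^k\lambda_k(\epsilon)\}<\infty.$$

*(ii) There are intervals of deterministic width tending to zero that are design-valid for every $\mathcal A$.*

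*(iii) There are intervals of deterministic width tending to zero that form an asymptotic CS for every $\mathcal A$ and every bounded array, with no knowledge of the bound.*

*If (i) fails and $\mathcal A$ always treats, then for any estimators $\hat\mu_t$ there is a binary array with $\mathbb P(\hat\mu_t-\bar\tau_t\to0)=0$.*

The last statement also excludes intervals whose random width tends to zero almost surely. The series resembles Prokhorov's criteria for the strong law of large numbers.

**Corollary 1.** *Condition (i) holds if $\delta_t=\omega(\log\log t/t)$. Any sequence satisfying (i) has $\sum_{t\le T}\delta_t=\omega(\log T\log\log T)$.*

Part (iii) is the conclusion of Liang and Bojinov's theorem, without their variance assumption and under the weakest possible condition on $\delta_t$. It uses a different interval. This is necessary, because theirs already fails at $\delta_t=t^{-3/4}$ (Appendix A.1).

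We now state the main result. Let $D_T=\sum_{t\le T}\xi_t$ be the number of explored units, and let $K=k(T)$.

**Theorem 2.** *Run the Audited MAD with any $\mathcal A$ and any nonincreasing tolerances.*

*(a) The intervals $(\hat{\bar\tau}_t\pm V_t)$ are design-valid. If $\epsilon_k\to0$, then $V_t\to0$, and $\hat{\bar\tau}_t-\bar\tau_t\to0$ almost surely for every array.*

*(b) For every array,*
$$\mathbb E D_T\le255\sum_{k\le K}\ell_k\epsilon_k^{-2}.$$

*(c) If the effect is stable, then*
$$\mathbb E D_T\le65\log\frac{12}{\alpha}\sum_{k\le K}\epsilon_k^{-2}+130\,\ell_K\epsilon_K^{-2}.$$

Intuitively, a block that departs substantially from the forecast contains order $\epsilon n$ starting points from which a check would run until the alarm. Order $1/\epsilon$ random checks will hit one of them. Under a stable effect each check ends after order $1/\epsilon$ units, so the block costs order $\epsilon^{-2}$.

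The usual factor $\log k$ arises from dividing $\alpha$ among all blocks. Here the imputation can fail only in blocks that depart from the forecast, and each such block causes an alarm unless it is missed. We may therefore divide the corresponding error budget among alarms, which are rare under a stable effect.

Part (a) also gives finite stopping. If $\epsilon_k\to0$ and $\bar\tau_t$ has a nonzero limit, then almost surely the interval eventually excludes zero.

### 5.2 Regret Guarantees

Suppose the outcomes are i.i.d. and $\mathcal A$ is run only on the units it assigns. The exploration decisions use only explored units, so $\mathcal A$ faces an ordinary bandit problem of length at most $T$. In expectation, half of the explored units receive the worse arm. Hence the expected regret satisfies
$$\mathrm{Reg}_T\le\mathrm{Reg}_T(\mathcal A)+\tfrac12|\tau|\,\mathbb E D_T.\tag{1}$$
For UCB, the first term is $O(\log T)$ (Auer, Cesa-Bianchi and Fischer 2002).

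For the lower bounds, let $P$ be the environment with independent outcomes $Y_i(0)\sim\mathrm{Bernoulli}(1/2)$ and $Y_i(1)\sim\mathrm{Bernoulli}(3/4)$. Let $\mathcal N_T$ count the controls among the first $T$ units, so that the regret is $\mathbb E_P\mathcal N_T/4$. In Theorems 3 and 4, $\epsilon_k\in(0,1/32]$ is nonincreasing and $2^k\epsilon_k^2\to\infty$.

**Theorem 3.** *If a procedure is design-valid and $P(|C_{T_k}|\le\epsilon_k)\to1$, then*
$$\liminf_{K\to\infty}\frac{\mathbb E_P\mathcal N_{T_K}}{\sum_{k\le K}\epsilon_k^{-2}}\ge\frac{\log(1/\alpha)}{768}.$$
*In particular, $|C_t|\to0$ in probability forces $\mathbb E_P\mathcal N_T=\omega(\log T)$.*

**Corollary 2.** *(a) For every $g(T)\to\infty$, there is a design-valid procedure with deterministic width tending to zero and regret $o(g(T)\log T)$ in every i.i.d. environment. No design-valid procedure with vanishing width has regret $O(\log T)$ under $P$.*

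*(b) Suppose $\epsilon_k\to0$ and $\epsilon_{2k}\ge c\,\epsilon_k$ for some $c>0$. Among design-valid procedures of width $O(\epsilon_{k(t)})$, the optimal regret under $P$ has order*
$$\frac{\log(1/\alpha)\,\log T}{\epsilon_{k(T)}^2}\qquad\text{as }T\to\infty.$$
*The implied constants depend only on $c$ and the constant in the width bound.*

### 5.3 Comparison with Martingale Confidence Sequences

Call outcomes *reactive* if each pair $(Y_t(0),Y_t(1))$ is chosen by a randomized rule that sees the assignments and observed outcomes before time $t$.

A time-uniform martingale inequality applied to conditionally unbiased estimates of $\tau_t$ remains valid for reactive outcomes. This includes the exact CSs of Howard et al. (2021) and Waudby-Smith et al. (2024b), and our interval in Theorem 1(ii). No choice of design lets these methods match Theorem 2.

**Theorem 4.** *Suppose a procedure is an exact CS for $\bar\tau_t$ under all reactive outcomes, and $P(|C_{T_k}|\le\epsilon_k\text{ for all large }k)=1$. Then, for all large $K$,*
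$$\mathbb E_P\mathcal N_{T_{2K}}\ge2^{-16}\,\epsilon_K^{-2}K\log K.$$
*In particular, $|C_t|\to0$ almost surely forces $\mathbb E_P\mathcal N_T=\omega(\log T\log\log T)$.*

For the tolerances in Corollary 2(b), this order is attained by using step 3 throughout every block that is not short. Lemma A.1 gives its validity. The gain in Theorem 2 thus depends on the potential outcomes being fixed, as they are in the design-based model without interference.

## 6 Recommendations for Setting $\epsilon_k$ and $\delta_t$

*Example 1: Keeping logarithmic regret.* A constant tolerance $\epsilon$ gives half-width at most $6\epsilon+o(1)$. With UCB and i.i.d. outcomes, the regret is $O(\log T)$.

*Example 2: Learning slowly at minimal cost.* The choice $\epsilon_k=(k+1)^{-a}$ gives width $O((\log t)^{-a})$ and the optimal regret order $(\log T)^{1+2a}$. The methods of Section 5.3 need order $(\log T)^{1+2a}\log\log T$.

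*Example 3: Fixing the schedule in advance.* Theorem 1 permits $\delta_t=t^{-a}$ for every $a<1$, where Liang and Bojinov require $a<1/4$.

## 7 Conclusion

Exact, shrinking, anytime-valid inference on the ATE is compatible with any regret rate that grows faster than $\log T$, and it is incompatible with logarithmic regret. The Audited MAD reaches this limit while covering the ATE for every fixed array in $[0,1]$.

Our bounds match in order for slowly decreasing widths, but we have not determined the sharp constants. The stated constants are large, and we make no claim about performance at moderate sample sizes. The audit also needs a known outcome range and prompt feedback, so its extension to batched assignment remains open.

# Supplementary Material

## A Proof of Theorem 1

We use two standard maximal inequalities for a martingale $M$ started at zero and run for at most $n$ steps.

* **Hoeffding–Azuma.** If each increment lies in a predictable interval of length 2, then $\mathbb P(\max|M|\ge x)\le2e^{-x^2/(2n)}$.
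* **Freedman (1975).** If the increments are bounded in absolute value by $b$ and their conditional variances sum to at most $v$, then $\mathbb P(\max|M|\ge x)\le2\exp\{-x^2/(2v+2bx/3)\}$.

**Lemma A.1.** *Let $\rho,\epsilon\in(0,1]$. Consider at most $n$ adapted variables $G_i$ with conditional means $g_i$. Suppose $|g_i|\le1$, $|G_i|\le1/\rho$, and each conditional second moment is at most $1/\rho$. Then*
$$\mathbb P\Bigl(\max_u\Bigl|\sum_{i\le u}(G_i-g_i)\Bigr|\ge\epsilon n\Bigr)\le2e^{-\epsilon^2n\rho/4}.$$

*Proof.* Apply Freedman's inequality with $b=2/\rho$ and $v=n/\rho$, and use $2+4\epsilon/3\le4$. ∎

**(i) implies (ii).** The function $\lambda_k$ is nondecreasing. Applying (i) at $4^{-r-1}$, we can therefore choose integers $1\le k_1<k_2<\cdots$ such that
$$\sum_{k\ge k_r}2\exp\{-4^{-r-1}2^k\lambda_k(2^{-r})\}\le\alpha2^{-r}.\tag{2}$$
For $k<k_1$, put $\epsilon_k=1$ and $G_i=0$ on $I_k$. For $k_r\le k<k_{r+1}$, put $\epsilon_k=2^{-r}$ and
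$$G_i=\mathbf 1\{\delta_i\ge\lambda_k(\epsilon_k)\}\,\frac{(2W_i-1)(Y_i-1/2)}{p_i(W_i)},\qquad i\in I_k.$$

In a block $k\ge k_1$, the indicator discards fewer than $\epsilon_k2^k$ units, each with $|\tau_i|\le1$. For every other unit, $G_i$ has conditional mean $\tau_i$. Since $p_i(w)\ge\delta_i/2$, Lemma A.1 applies with $\rho=\lambda_k(\epsilon_k)$.

By (2), with probability at least $1-\alpha$, every partial sum of $G_i-\tau_i$ within every block $k$ is at most $2\epsilon_k2^k$ in absolute value. For $k<k_1$ this bound is deterministic. Thus
$$\frac1t\sum_{i\le t}G_i\ \pm\ \frac2t\sum_{j\le k(t)}\epsilon_j2^j$$
is an exact CS. Its width tends to zero because $\epsilon_j\to0$.

**(i) implies (iii).** Put $M_k=\epsilon_k^{-1/2}\to\infty$. In block $k$, clip the outcomes to $[-M_k,M_k]$ and map this range affinely onto $[0,1]$. Form $G_i$ from the transformed outcomes and multiply it by $2M_k$. The preceding argument gives an exact CS for the ATE of the clipped array, with half-width
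$$\hat V_t=\frac4t\sum_{j\le k(t)}\epsilon_j^{1/2}2^j\to0 .$$
In a bounded array, clipping changes only finitely many outcomes. The two ATEs therefore differ by at most $B/t$, for a constant $B$ depending on the array. So $V_t^*=\hat V_t+B/t$ gives an exact CS for $\bar\tau_t$.

Since $k_r\ge r$, we have $\epsilon_k\ge2^{-k}$. Hence $t\hat V_t\to\infty$ and $\hat V_t/V_t^*\to1$.

**Necessity.** Each of (ii) and (iii) yields estimators with $\mathbb P(\hat\mu_t-\bar\tau_t\to0)\ge1-\alpha$ on every binary array. It therefore suffices to prove the last statement of the theorem.

Suppose the series diverges at $\epsilon$. Let $A_k\subset I_k$ consist of $\lceil\epsilon2^k\rceil$ units with the smallest $\delta_i$. When $\mathcal A$ always treats, the assignments are independent and $\mathbb P(W_i=0)=\delta_i/2$. Call block $k$ *unseen* if $A_k$ contains no control. This has probability
$$\prod_{i\in A_k}(1-\delta_i/2)\ge\exp\Bigl(-\sum_{i\in A_k}\delta_i\Bigr)\ge\exp\{-\epsilon2^k\lambda_k(\epsilon)-1\}.$$
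By the second Borel–Cantelli lemma, infinitely many blocks are unseen almost surely.

Take independent fair bits $\theta_k$. For $i\in I_k$, set $Y_i(1)=1$ and $Y_i(0)=\theta_k\mathbf 1\{i\in A_k\}$. Condition on all assignments and on the estimator's randomization.

If block $k$ is unseen, then $\hat\mu_{T_k}$ is determined by $\theta_0,\dots,\theta_{k-1}$. Changing $\theta_k$, however, changes $\bar\tau_{T_k}$ by $|A_k|/T_k\ge\epsilon/2$. Given the earlier bits, the error at $T_k$ is therefore at least $\epsilon/4$ with probability at least $1/2$.

By the conditional Borel–Cantelli lemma, such errors occur infinitely often almost surely. Fubini's theorem then gives a fixed sequence $(\theta_k)$ with the same property. ∎

**Proof of Corollary 1.** If $t\delta_t/\log\log t\to\infty$, then $2^k\lambda_k(\epsilon)/\log k\to\infty$, and (i) follows.

Conversely, assume (i), let $\epsilon\le1/2$, and put $\Delta_k=\sum_{i\in I_k}\delta_i$. At least half of the block has $\delta_i\ge\lambda_k(\epsilon)$, so $\Delta_k\ge2^{k-1}\lambda_k(\epsilon)$. Hence $c_\epsilon=\sum_ke^{-2\epsilon\Delta_k}$ is finite. Jensen's inequality gives
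$$\sum_{k<K}\Delta_k\ge\frac{K\log(K/c_\epsilon)}{2\epsilon}.$$
Let $K\to\infty$ and then $\epsilon\to0$. ∎

### A.1 Why a Different Interval Is Needed

The interval of Liang and Bojinov is centered at the inverse propensity weighted estimator. Its half-width has order $t^{-1}(\hat S_t\log\hat S_t)^{1/2}$, where $\hat S_t=\sum_{i\le t}Y_i^2/p_i(W_i)^2$.

Let $\delta_t=t^{-3/4}$, and let $\mathcal A$ always treat. Set $Y_i(1)=1$. Set $Y_i(0)=1$ at the indices $\lceil j^{3/2}\rceil$, $j\ge1$, and $Y_i(0)=0$ elsewhere. The cumulative conditional variance has order $t^{17/12}$, so both of their assumptions on the outcomes hold.

Since $\sum_jj^{-9/8}<\infty$, almost surely only finitely many nonzero control outcomes are observed. Consequently, their half-width and the distance of their estimate from 1 are both $O(\sqrt{\log t/t})$. But $1-\bar\tau_t\sim t^{-1/3}$. The ratio of error to width diverges almost surely, so the interval is not an asymptotic CS.

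## B Proof of Theorem 2

Fix a block $k$ that is not short. Relabel its post-pilot units $1,\dots,n'$, where $n'\le n$. For the analysis, draw $\zeta_u$ for all these units and continue the audit recursions past any alarm. This is possible because $Z_u$ is defined whether or not it is observed.

For a sign $s$, write
$$X_u=s(Z_u-m)-\epsilon\in[-3,2],$$
and let $a_u$ indicate that the sign is active. Dropping the superscript $s$, we have
$$R_u=\max\{0,R_{u-1}+a_uX_u\},\qquad N_u=\sum_{i\le u}a_i.$$
The alarm occurs at the first $u$ at which $R_u+\epsilon N_u/4\ge h$ for either sign.

Call the block *deviant* if $|\sum_{i\le u}(Z_i-m)|>2\epsilon n$ for some $u\le n'$, and let $u^*$ be the first such $u$. A deviant block is *missed* if there is no alarm by time $u^*$.

The pilot positions are deterministic. Once the potential outcomes and all the coins $(U_i)$ are fixed, so are the forecasts $m$, the set of deviant blocks, and the times $u^*$.

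**Lemma B.1.** *Fix the potential outcomes and all $(U_i)$. Conditionally on the randomization in earlier blocks, a deviant block $k$ is missed with probability at most $e^{-\ell_{J_k}}$.*

*Proof.* Choose the sign of the deviation at $u^*$. Put $S_u=\sum_{i\le u}X_i$, with $S_0=0$. Then $S_{u^*}>2\epsilon n-\epsilon u^*\ge\epsilon n$.

For each even integer $x\in[0,\epsilon n/2]$, let $u_x$ be the last $u\in\{0,\dots,u^*\}$ with $S_u\le x$. Then $u_x<u^*$. Since increments are at most 2, we have $S_{u_x}\in(x-2,x]$. The indices $u_x$ are therefore distinct, and there are at least $\epsilon n/4$ of them.

Suppose $\zeta_{u_x+1}=1$. For $u_x<u\le u^*$ we have $S_u>x\ge S_{u_x}$. By induction on $u$, the sign is active throughout this range and $R_u\ge S_u-S_{u_x}>0$. In particular,
$$R_{u^*}>\epsilon n/2\ge h,$$
where the last inequality holds because the block is not short. So an alarm occurs by $u^*$.

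A miss thus requires $\zeta=0$ at $\epsilon n/4$ or more fixed positions. This has probability at most $(1-q)^{\epsilon n/4}\le e^{-\ell_{J_k}}$. ∎

**Lemma B.2.** *Suppose the effect is stable. Condition on the potential outcomes and randomization of all units up to the end of the pilot, and suppose $|m-\tau|\le\epsilon/2$. Then the audit step explores at most $48\ell_{J_k}/\epsilon^2$ units in expectation, and the probability of an alarm is at most $2e^{-\ell_k}$.*

*Proof.* Fix a sign. Each time an active step returns $R$ to zero, the truncation adds at most 3. The sign cannot become active again until some $\zeta_i=1$. The number of such returns is therefore at most $\sum_{i\le u}\zeta_i$, and
$$0\le R_u\le\sum_{i\le u}(a_iX_i+3\zeta_i).\tag{3}$$
Given the past and $\zeta_i$, the indicator $a_i$ is known. Under the same conditioning, $X_i$ has mean at most $-\epsilon/2$ and lies in an interval of length 2.

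Taking expectations in (3) gives
$$\mathbb E N_{n'}\le6qn/\epsilon=24\ell_{J_k}/\epsilon^2.$$
Adding the two signs proves the first claim.

Next, (3) gives
$$R_u+\epsilon N_u/4\le\Psi_u:=\sum_{i\le u}\{a_i(X_i+\epsilon/4)+3\zeta_i\}.$$
By Hoeffding's lemma, given the past and $\zeta_i$, the mean of $\exp\{\epsilon(X_i+\epsilon/4)/2\}$ is at most $\exp(-\epsilon^2/8+\epsilon^2/8)=1$. Also, since $\epsilon\le1$,
$$\mathbb E e^{3\epsilon\zeta_i/2}=1+q(e^{3\epsilon/2}-1)\le e^{3.5q\epsilon}.$$
Thus $\exp(\epsilon\Psi_u/2-3.5q\epsilon u)$ is a nonnegative supermartingale starting at one. Ville's inequality yields
$$\mathbb P\Bigl(\max_u\Psi_u\ge h\Bigr)\le\exp(3.5q\epsilon n-\epsilon h/2)=\exp(14\ell_{J_k}-15\ell_k)\le e^{-\ell_k}.$$
A union bound over the two signs finishes the proof. ∎

**Proof of (a).** Fix the array. We bound the expected number of failures of three kinds.

*Missed blocks.* Condition on all $(U_i)$. For a deviant block, let $\pi_k$ be its probability of being missed, given the earlier randomization. Lemma B.1 gives $\pi_k\le e^{-\ell_{J_k}}\le1/2$, so
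$$\pi_k\le2e^{-\ell_{J_k}}(1-\pi_k).$$
A deviant block that is not missed has an alarm. Moreover, different blocks with alarms have different values of $J_k$. Therefore
$$\mathbb E[\text{number of missed blocks}]\le\mathbb E\sum_k2e^{-\ell_{J_k}}\mathbf 1\{\text{alarm in block }k\}\le\sum_{j\ge0}2e^{-\ell_j}=\frac\alpha3 .$$

*Fallback errors.* Condition on all $(U_i)$ and on the randomization up to the alarm. Lemma A.1 applies to $G_i=\xi_iZ_i/\rho$, whose conditional mean is $Z_i$. Hence some partial sum of $\hat\tau_i-Z_i$ over the fallback step of block $k$ exceeds $\epsilon_k2^k$ in absolute value with probability at most $2e^{-\ell_k}$. These probabilities sum to at most $\alpha/3$.

*Coin errors.* The $Z_i$ are independent, with means $\tau_i$. By Hoeffding–Azuma, some partial sum of $Z_i-\tau_i$ within block $k$ exceeds $\sqrt{2^{k+1}\ell_k}$ in absolute value with probability at most $2e^{-\ell_k}$. These probabilities also sum to at most $\alpha/3$.

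Now consider a block with no failure. Units in a short block, pilot units, and the unit that raises an alarm all have $\hat\tau_i=Z_i$.

The units imputed by $m$ form an initial segment of the post-pilot units. If the block is deviant, this segment ends before $u^*$. Whether or not the block is deviant, the partial sums of $m-Z_i$ over the segment are therefore at most $2\epsilon_k2^k$ in absolute value.

Adding the fallback and coin errors shows that every partial sum of $\hat\tau_i-\tau_i$ within the block is bounded in absolute value by
$$3\epsilon_k2^k+\sqrt{2^{k+1}\ell_k}.$$
The expected total number of failures is at most $\alpha$. With probability at least $1-\alpha$ there are none, and then $|\hat{\bar\tau}_t-\bar\tau_t|\le V_t$ for all $t$.

Almost surely only finitely many failures occur, so $|\hat{\bar\tau}_t-\bar\tau_t|\le V_t+O(1/t)$. Finally, $\epsilon_k\to0$ implies $V_t\to0$.

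**Proof of (b).** A short block costs less than $60\ell_k/\epsilon_k^2$. In any other block, the three steps cost as follows.

* The pilot explores at most $b_k\le9\ell_k/\epsilon_k^2$ units.
* Before the alarm, each $N^s$ is less than $4h/\epsilon_k=120\ell_k/\epsilon_k^2$. Including the alarm unit, the audit step explores at most $241\ell_k/\epsilon_k^2$ units.
* The fallback step explores at most $\rho n=4\ell_k/\epsilon_k^2$ units in conditional expectation.

Summing over blocks proves (b).

**Proof of (c).** Under a stable effect, $Z_i-\tau$ is a martingale difference sequence. The pilot positions are deterministic, so Hoeffding–Azuma gives
$$\mathbb P(|m-\tau|>\epsilon_k/2)\le2e^{-b_k\epsilon_k^2/8}\le2e^{-\ell_k}.$$
Together with Lemma B.2, this shows that block $k$ has an alarm with probability at most $4e^{-\ell_k}$. Hence $\mathbb E J_k\le2\alpha/3\le1/6$. Since $\ell_j\le\ell_0+3j/2$, we obtain $\mathbb E\ell_{J_k}\le\ell_0+1/4$.

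When the forecast is accurate, we bound the audit cost by Lemma B.2. Otherwise we use the bound from (b). Adding the fallback cost, the expected post-pilot exploration in block $k$ is at most
$$\epsilon_k^{-2}\Bigl\{48\bigl(\ell_0+\tfrac14\bigr)+2e^{-\ell_k}\cdot241\ell_k+4e^{-\ell_k}\cdot4\ell_k\Bigr\}\le65\,\ell_0\,\epsilon_k^{-2}.$$
The last step uses $\ell_k\ge\ell_0\ge\log48$, which gives $498\,\ell_ke^{-\ell_k}<41$.

All pilots up to block $K$ together use at most $9\ell_K/\epsilon_K^2$ units. All short blocks up to $K$ together contain fewer than twice as many units as the largest of them, hence at most $120\ell_K/\epsilon_K^2$. Since $\ell_0=\log(12/\alpha)$, this proves (c). ∎

## C Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** Put $\tau=1/4$ and $\gamma=8\epsilon_k\le1/4$. Let $P_k$ agree with $P$, except that control outcomes in block $k$ have mean $1/2+\gamma$. By conditioning on the array, a design-valid procedure has the required coverage under both laws.

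The mean of $\bar\tau_{T_k}$ equals $\tau$ under $P$. Under $P_k$ it is at most $\tau-\gamma/2=\tau-4\epsilon_k$. By Chebyshev's inequality, under either law $\bar\tau_{T_k}$ is within $\epsilon_k$ of its mean, except with probability at most $2^{-k}\epsilon_k^{-2}=o(1)$.

Consider the observable event
$$E_k=\{C_{T_k}\subset[\tau-2\epsilon_k,\infty)\}.$$
Coverage and the length condition give $P(E_k)\ge1-\alpha-o(1)$. Coverage under $P_k$ gives $P_k(E_k)\le\alpha+o(1)$.

Let $\nu_k$ be the number of controls in block $k$, and let $\mathrm{kl}$ denote the Bernoulli divergence. By the chain rule, the divergence between the two laws of the data up to $T_k$ is $\mathbb E_P\nu_k\cdot\mathrm{kl}(\frac12,\frac12+\gamma)$. Here
$$\mathrm{kl}(\tfrac12,\tfrac12+\gamma)=-\tfrac12\log(1-4\gamma^2)\le4\gamma^2=256\epsilon_k^2 .$$
Applying the data processing inequality to $E_k$ gives
$$\liminf_k256\,\epsilon_k^2\,\mathbb E_P\nu_k\ge\mathrm{kl}(1-\alpha,\alpha)=(1-2\alpha)\log\frac{1-\alpha}\alpha\ge\frac13\log\frac1\alpha .$$
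Summing over blocks proves the first claim. For the second, apply it to a constant sequence $\epsilon_k=\epsilon$ and let $\epsilon\to0$. ∎

**Proof of Corollary 2.** For (a), we may assume $g\ge1$. Take
$$\epsilon_k^{-2}=\inf_{t\ge2^k}g(t)^{1/2}.$$
Then $\epsilon_k$ decreases to zero. Theorem 2(c) and (1), with UCB, give regret $O(g(T)^{1/2}\log T)$. Theorem 3 gives the impossibility statement.

For (b), the condition $\epsilon_{2k}\ge c\epsilon_k$ implies that $\epsilon_k$ decays at most polynomially in $k$. It also gives $\epsilon_j\le\epsilon_k/c$ for $k/2\le j\le k$. Splitting the sum in $V_t$ at $j=k(t)/2$ shows that
$$\limsup_t V_t/\epsilon_{k(t)}\le6/c.$$
Likewise,
$$\tfrac12c^2K\epsilon_K^{-2}\le\sum_{k\le K}\epsilon_k^{-2}\le(K+1)\epsilon_K^{-2}.$$
Since $\ell_K=o(K)$, Theorem 2(c) and (1) give the upper bound. Theorem 3 gives the lower bound. In both cases we rescale the tolerances by a constant and change finitely many of them if necessary. ∎

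## D Proof of Theorem 4

For large $K$, set
$$\tau=\tfrac14,\qquad\epsilon=\epsilon_K,\qquad\gamma=8\epsilon,\qquad r=\Bigl\lfloor\frac{\log K}{64\gamma^2}\Bigr\rfloor,\qquad\pi=K^{-2/3}.$$
Then $r\ge\log K/(128\gamma^2)$, and
$$(1+4\gamma^2)^r\le(1-4\gamma^2)^{-r}\le K^{1/8}.$$
It suffices to show that $\mathbb E_P\mathcal N_{T_{2K}}>Kr/8$ for all large $K$. Suppose instead that this fails along a sequence $K\to\infty$. Below, $k$ ranges over $K<k\le2K$.

*A reactive alternative.* Define $Q$ by marking each of these blocks independently with probability $\pi$. In a marked block, draw $Y_t(0)$ from $\mathrm{Bernoulli}(1/2+\gamma)$ as long as fewer than $r$ earlier units of that block were controls. Draw all other outcomes as under $P$.

Let $\nu_k$ count the controls in block $k$. Let $L_k$ be the product of the factors $1+2\gamma(2Y_t-1)$ over the first $\min(\nu_k,r)$ of them. Taking the data to include the procedure's randomization, their likelihood ratio is
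$$\Lambda=\frac{dQ}{dP}=\prod_k(1-\pi+\pi L_k).$$

*The two laws are close.* Under $P$, each factor of $L_k$ has conditional mean 1 and conditional second moment $1+4\gamma^2$. Its reciprocal has conditional mean $(1-4\gamma^2)^{-1}$. Given the history before block $k$, it follows that $L_k$ has mean 1, and that both $L_k^2$ and $L_k^{-1}$ have mean at most $K^{1/8}$. Therefore
$$\mathbb E_P\Lambda^2\le(1+\pi^2K^{1/8})^K\le\exp(K^{-5/24})\to1 .$$
So the total variation distance between the two laws of the data tends to zero.

*A likely event.* Call block $k$ *quiet* if $\nu_k<r$ and $L_k\ge K^{-1/4}$. By Markov's inequality, the expected number of blocks that are not quiet under $P$ is at most $K/8+K^{7/8}$. Hence at least $K/2$ blocks are quiet with probability at least $3/4-o(1)$.

By Chebyshev's inequality and a union bound, $|\bar\tau_{T_k}-\tau|\le\epsilon$ for all these $k$, except with probability at most $2^{-K}\epsilon^{-2}=o(1)$. Coverage and the length condition then imply that, with probability at least $1-\alpha-o(1)$,
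$$C_{T_k}\subset[\tau-2\epsilon,\infty)\quad\text{for all }K<k\le2K.\tag{4}$$
Let $E$ be the event that (4) holds and at least $K/2$ blocks are quiet. It depends only on the data, and $P(E)\ge1/2-o(1)$. Hence $Q(E)\ge1/2-o(1)$.

*Failure of coverage.* Under $Q$, the marks are independent given the data. A quiet block is marked with conditional probability
$$\frac{\pi L_k}{1-\pi+\pi L_k}\ge\pi\min(L_k,1)\ge K^{-11/12}.$$
On $E$, some quiet block is therefore marked with conditional probability at least $1-\exp(-K^{1/12}/2)$.

In such a block $k$, the control mean is raised for every unit. So the average over $i\le T_k$ of the conditional means of $\tau_i$, given the marks and the past, is at most $\tau-\gamma/2=\tau-4\epsilon$.

The differences between $\tau_i$ and these conditional means are martingale differences with variance at most one. By Chebyshev's inequality and a union bound, their averages up to $T_k$ are at most $\epsilon$ for all $K<k\le2K$, with $Q$-probability $1-o(1)$.

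Consequently, with $Q$-probability at least $1/2-o(1)$, (4) holds while $\bar\tau_{T_k}\le\tau-3\epsilon$ for some $k$. This contradicts coverage at level $\alpha\le1/4$.

The last claim follows by taking $\epsilon_k$ constant and arbitrarily small, and using the monotonicity of $\mathcal N_T$ in $T$. ∎
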